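# Sharp residual thresholds for valid cuts in the inexact feasibility pump: the smooth strongly convex case

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed integer nonlinear programming; Feasibility pump; Inexactness; Outer approximation; Lower bounds

## Abstract

When the nonlinear subproblems of the feasibility pump are solved inexactly, the usual cuts may fail to remove the current integer assignment. Li and Liu remove it by perturbing the cuts, but perturbed cuts can also remove feasible points. We determine the cost of avoiding both failures, counted in additional first-order evaluations of the constraints, for deterministic rules whose cuts are valid on every convex instance. The cost is measured on instances whose multiplier-weighted constraint is smooth and strongly convex in the continuous variables, with condition number $\kappa>1$.

Let $\sigma$ be a scaled stationarity residual, and define $\sigma_{-1}=\sigma_0=1$ and $(\kappa-1)\sigma_{r+1}=(2\kappa+1)\sigma_r-\kappa\sigma_{r-1}$. If $\sigma<\sigma_r$ and the unscaled residual is small enough, then $r$ evaluations suffice. If $\sigma>\sigma_r$ and there are at least $2r+1$ continuous variables, then $r$ evaluations do not suffice in the worst case, however small the unscaled residual is. If the evaluation points must be chosen in advance, then for $\sigma>\sigma_1$ the cost is exponential in the number of continuous variables, and we find the exact base for small residuals.

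## 1. Introduction

We consider the search for a feasible point of the mixed integer nonlinear program

$$
\text{(MINLP)}\quad\begin{cases}\min & F(x,y)\\ \text{s.t.} & G(x,y)\le 0,\\ & x\in X\cap\mathbb Z^{n_1},\ y\in Y.\end{cases}
$$

Here $X\subset\mathbb R^{n_1}$ is a polytope and $Y\subseteq\mathbb R^{n_2}$ is a polyhedron. The functions $G_1,\dots,G_m$ are convex and continuously differentiable on the whole space.

The feasibility pump is due to Fischetti et al. [4], and Bonami et al. [1] adapted it to (MINLP). In their version, a nonlinear program (NLP) projects an integer assignment $\bar x$ onto the continuous relaxation. The constraints are linearized at the projection, and a master problem selects a new assignment that satisfies all linearizations so far. With exact NLP solutions and a constraint qualification, these cuts keep every feasible point and exclude $\bar x$ if it is infeasible. The pump therefore terminates with a correct answer.

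With inexact NLP solutions, the cuts may fail to exclude $\bar x$. Building on Li and Vicente [7], Li and Liu [6] perturbed the cuts by the KKT residuals and showed, under a bound on the residuals, that the pump does not cycle. Their experiments display both difficulties. Unperturbed cuts exceeded the iteration limit on several problems, while perturbed cuts declared two feasible problems infeasible. For outer approximation, Tamm and Kronqvist [12] recently studied cycling caused by inexact solves and by failing constraint qualifications. They proposed adding further valid linearizations as a fallback, and their convergence theorem gives no bound on how many are needed.

We ask how far the result of [6] can be strengthened to one with valid cuts. In the smooth strongly convex case, with small residuals and enough continuous variables, the answer is a sequence of exact thresholds. A deterministic rule with $r$ additional evaluations can tolerate every scaled residual below $\sigma_r$, and in the worst case none above it. For large $\kappa$ and $\sigma$, the cost is thus about $\sqrt{\kappa/2}\,\ln\sigma$ evaluations.

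The closest results in continuous optimization are the exact oracle complexities of smooth strongly convex minimization, for the distance to the minimizer [3,13] and for the function value [2]. Our task is to collect linearizations that form a certificate, in the spirit of Nemirovski et al. [9], and this turns out to be cheaper. By [3], reducing the gradient by the factor $\sigma$ takes at least about $\sqrt\kappa\,\ln\sigma$ evaluations in the worst case, when $\kappa$, $\ln\sigma/\ln\kappa$ and the dimension are large.

Sect. 2 defines the model and gives a rule that attains the thresholds. Sect. 3 proves the matching lower bound, which is the main result. Sect. 4 treats rules that choose all evaluation points in advance, and Sect. 5 contains final remarks. Norms are Euclidean, $a\cdot b$ is the inner product, and $[t]_+=\max\{t,0\}$.

## 2. Valid cuts when the evaluation points are chosen adaptively

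For an assignment $\bar x\in X\cap\mathbb Z^{n_1}$, the NLP subproblem is

$$
\min\{\|x-\bar x\| : G(x,y)\le0,\ x\in X,\ y\in Y\}.
$$

Suppose that the solver returns a point $(\tilde x,\tilde y)$ with $d=\|\bar x-\tilde x\|>0$ and multipliers $\mu\ge0$, $\mu\ne0$. Put $\Lambda=\sum_j\mu_jG_j$. The residuals of [6] are

$$
u=\frac{\tilde x-\bar x}{d}+\nabla_x\Lambda(\tilde x,\tilde y),\qquad v=\nabla_y\Lambda(\tilde x,\tilde y),\qquad w_j=\mu_jG_j(\tilde x,\tilde y).
$$

In the linearization of $G_j$ at $(\tilde x,\tilde y)$, Li and Liu subtract $(u,v)/\sum_i\mu_i$ from the gradient. If $\mu_j>0$, they also replace the right-hand side by $w_j/\mu_j$. The sum of these cuts with weights $\mu_j$ gives

$$
(\bar x-\tilde x)\cdot(x-\tilde x)\le0 .
$$

So perturbed cuts exclude $\bar x$ whatever the size of the residuals, and only their validity is left to improve.

Validity can fail for arbitrarily small residuals. Take $X=[1/4,1]$, $Y=\mathbb R$ and $G=x-1/2+\eta y$ with $\eta>0$, and let $\bar x=1$, $(\tilde x,\tilde y)=(1/2,0)$ and $\mu=1$. The only nonzero residual is $v=\eta$. The perturbed cut $x\le1/2$ makes the master problem infeasible, although $(1,-1/(2\eta))$ is feasible.

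The same weighted sum of the unperturbed cuts, evaluated at $x=\bar x$, is

$$
\delta+v\cdot(y-\tilde y)\le0,\qquad\text{where}\quad \delta=d+u\cdot(\bar x-\tilde x)+\sum_jw_j. \tag{1}
$$

For $\delta>0$ and $v\neq0$, we define the *scaled residual* by

$$
\sigma=\frac{\|v\|D}{\delta},\qquad D=\sup_{y\in Y}\|y-\tilde y\|.
$$

If $\sigma<1$, then (1) already excludes $\bar x$. The residual bound in [6] implies $\|v\|\,\|\bar y-\tilde y\|<d$ for the current master solution $(\bar x,\bar y)$, and $\sigma<1$ is the analogous requirement for all points of $Y$ at once. For larger $\sigma$, we allow more information to be collected.

**Definition 2.1.** A *cut rule* is a deterministic procedure that receives $X$, $Y$, $\bar x$, $(\tilde x,\tilde y,\mu)$ and the value and Jacobian of $G$ at $(\tilde x,\tilde y)$. It may make further *evaluations*, each returning the value and Jacobian of $G$ at any point of its choice. It then outputs a set of inequalities.

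The rule is *sound* if, on every convex continuously differentiable instance, all feasible points of (MINLP) satisfy the output. It *excludes* $\bar x$ if no point $(\bar x,y)$ with $y\in Y$ satisfies the output.

Every rule that outputs only linearizations of the constraints is sound. We measure the cost of a rule on the following instances, and the rule may be tuned to the constants involved.

**Assumption 2.1.** We have $\delta>0$ and $v\ne0$. The function $f=\Lambda(\tilde x,\cdot)$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, where $\kappa>1$. The map $y\mapsto\nabla_x\Lambda(\tilde x,y)$ is $L$-Lipschitz.

Any other modulus of strong convexity can be changed to $1$ by rescaling $y$, which does not affect $\sigma$ or the condition number.

The thresholds come from the matrix

$$
A=\frac1{\kappa-1}\begin{pmatrix}\kappa+1&\kappa\\2&\kappa\end{pmatrix}.
$$

The relation $(\xi',g')^\top=A(\xi,g)^\top$ is equivalent to

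$$
(\kappa-1)g'=2\xi+\kappa g,\qquad \xi'=\xi+g'. \tag{2}
$$

Let $(\sigma_r,\beta_r)$ be the first row of $A^r$. The trace of $A$ is $(2\kappa+1)/(\kappa-1)$ and its determinant is $\kappa/(\kappa-1)$, which gives the recurrence in the abstract. With $\Delta=\sqrt{8\kappa+1}$, its solution is

$$
\sigma_r=\frac{\Delta+1}{2\Delta}\left(\frac{\Delta+1}{\Delta-3}\right)^r+\frac{\Delta-1}{2\Delta}\left(\frac{\Delta-1}{\Delta+3}\right)^r. \tag{3}
$$

In particular, $\sigma_1=(\kappa+1)/(\kappa-1)$. For $\kappa=3$ the thresholds are $1,\ 2,\ 5.5,\ 16.25,\ 48.625,\dots$

**Algorithm 2.1** *(Additional valid cuts).*

**Initialization.** Let $r\ge1$, a number $\rho\in[1,\sigma_r)$ and a unit vector $s\in\mathbb R^{n_2}$ be given. Set

$$
T=\frac{\beta_r\,\rho\,\|v\|}{\sigma_r-\rho},\qquad z_0=a_0=p_0=0,\qquad b_0=Ts.
$$

**For** $k=1,\dots,r$:

1. Set $z_k=a_{k-1}+2b_{k-1}$ and evaluate the constraints at $(\tilde x,\tilde y+z_k)$.
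2. Set $p_k=\big(\nabla f(\tilde y+z_k)-v-z_k\big)/(\kappa-1)$.
3. Set $a_k=z_k-p_k$ and $b_k=b_{k-1}-p_k$.

**Output** the linearizations of the constraints at $(\tilde x,\tilde y+z_k)$, $k=0,\dots,r$.

This iteration is the optimized gradient method of Kim and Fessler [5] with both momentum coefficients set to $1$, applied to the function $M$ in the next proof. Its purpose is to produce gradients that surround the origin, and its iterates need not approach the minimizer of $f$.

**Lemma 2.1.** *Under Assumption 2.1, $\|z_k\|\le2rT$ for all $k$. Moreover, no unit vector $e$ satisfies both $s\cdot e\ge1/\rho$ and $e\cdot\nabla f(\tilde y+z_k)\le0$ for $k=1,\dots,r$.*

**Proof.** The function

$$
M(z)=\frac{f(\tilde y+z)-f(\tilde y)-v\cdot z-\frac12\|z\|^2}{\kappa-1}
$$

is convex, has a $1$-Lipschitz gradient, and attains its minimum $0$ at the origin. Also $p_k=\nabla M(z_k)$. Put $\psi_k=M(z_k)-\frac12\|p_k\|^2$. Then $\psi_0=0$, and $\psi_k\ge M(a_k)\ge0$ by the descent lemma. The standard inequality

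$$
M(z_{k-1})\ge M(z_k)+p_k\cdot(z_{k-1}-z_k)+\tfrac12\|p_{k-1}-p_k\|^2
$$

can be rewritten as

$$
\psi_k-\psi_{k-1}\le p_k\cdot(a_k-a_{k-1})=(b_{k-1}-b_k)\cdot(b_{k-1}+b_k).
$$

Hence $\psi_k+\|b_k\|^2$ is nonincreasing, and $\|b_k\|\le T$. Since $a_k=a_{k-1}+b_{k-1}+b_k$, we get $\|a_k\|\le2kT$ and $\|z_k\|\le2kT$.

Suppose that a vector $e$ as in the statement exists. Put $\xi_k=e\cdot b_k$ and $g_k=e\cdot(v+a_k)/\kappa$. Since $\nabla f(\tilde y+z_k)=v+a_k+\kappa p_k$, we have $-e\cdot p_k\ge g_k$ for $k\ge1$. Therefore

$$
\kappa(g_k-g_{k-1})=2\xi_{k-1}-e\cdot p_k\ge2\xi_{k-1}+g_k,\qquad \xi_k\ge\xi_{k-1}+g_k.
$$

By (2), $(\xi_k,g_k)^\top\ge A(\xi_{k-1},g_{k-1})^\top$ componentwise. The entries of $A$ are positive, so these inequalities can be chained. Using $\xi_0\ge T/\rho$ and $g_0\ge-\|v\|/\kappa$, we obtain

$$
T\ge\xi_r\ge\frac{\sigma_rT}{\rho}-\frac{\beta_r\|v\|}{\kappa}=T+\beta_r\|v\|\Big(1-\frac1\kappa\Big)>T,
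$$

a contradiction. □

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that*

$$
2\kappa r^2T^2+2rLdT\le\delta. \tag{4}
$$

*Then the output of Algorithm 2.1 removes every point $(\bar x,y)$ with $\rho\,s\cdot(y-\tilde y)\ge\|y-\tilde y\|$. In particular, if $\sigma\le\rho<\sigma_r$ and $s=-v/\|v\|$, the algorithm is a sound rule that excludes $\bar x$ with $r$ evaluations.*

**Proof.** Let $(\bar x,y)$ satisfy the output. Then $y\ne\tilde y$ by (1). Summing the linearizations at $(\tilde x,\tilde y+z_k)$ with weights $\mu_j$ gives

$$
\begin{aligned}
0&\ge f(\tilde y+z_k)+\nabla_x\Lambda(\tilde x,\tilde y+z_k)\cdot(\bar x-\tilde x)+\nabla f(\tilde y+z_k)\cdot(y-\tilde y-z_k)\\
&\ge\delta-\tfrac\kappa2\|z_k\|^2-Ld\|z_k\|+\nabla f(\tilde y+z_k)\cdot(y-\tilde y).
\end{aligned}
$$

The second line uses the two Lipschitz conditions and $\delta=f(\tilde y)+\nabla_x\Lambda(\tilde x,\tilde y)\cdot(\bar x-\tilde x)$. By (4) and $\|z_k\|\le2rT$, the unit vector $e=(y-\tilde y)/\|y-\tilde y\|$ satisfies $e\cdot\nabla f(\tilde y+z_k)\le0$ for all $k$. Lemma 2.1 gives $s\cdot e<1/\rho$, which proves the first claim.

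If $s=-v/\|v\|$ and $\sigma\le\rho$, every $y\in Y$ satisfying (1) has $\rho\,s\cdot(y-\tilde y)\ge\rho\delta/\|v\|\ge D\ge\|y-\tilde y\|$. This proves the second claim. □

Since $T$ is proportional to $\|v\|$, condition (4) holds for all sufficiently small $\|v\|$ when $\kappa,r,\rho,L,d,\delta$ are fixed. It does not involve $Y$.

For unbounded $Y$, one can run the algorithm once for each of the $2n_2$ signed coordinate vectors $s$, with $\rho=\sqrt{n_2}$ and the least $r$ such that $\sigma_r>\rho$. Under Assumption 2.1 and (4), this excludes $\bar x$ with $O(n_2\sqrt\kappa\,\ln(2n_2))$ evaluations.

## 3. A matching lower bound

Let $\mathcal H$ be the set of $1$-strongly convex functions $h:\mathbb R^{n_2}\to\mathbb R$ with $\kappa$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. Fix any $\delta\in(0,1/2)$ and any $\eta\in(0,\sqrt{2\delta})$. Our instances have one binary variable and one constraint:

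$$
X=[0,1],\qquad G(x,y)=x-1+\delta+v\cdot y+h(y),\qquad h\in\mathcal H,\quad\|v\|=\eta. \tag{5}
$$

The assignment is $\bar x=1$, and the solver returns $(\tilde x,\tilde y)=(1-\delta,0)$ with $\mu=1$. This point is feasible for the NLP, and its only nonzero residual is $v$. Assumption 2.1 holds with $d=\delta$ and $L=0$.

The assignment $\bar x$ is infeasible, because $G(1,y)\ge\delta-\eta^2/2>0$. It is also the integer nearest to $\tilde x$, so the master problem returns it again unless it is excluded.

**Theorem 3.1.** *Let $\kappa>1$, $r\ge0$, $\sigma_r<\sigma<\infty$ and $n_2\ge2r+1$. There are a polytope $Y$ and a vector $v$ with $\|v\|=\eta$, giving scaled residual $\sigma$, with the following property. For every sound cut rule there is an $h\in\mathcal H$ such that the rule does not exclude $\bar x$ on the instance (5) with at most $r$ evaluations.*

*The same property holds for $Y=\mathbb R^{n_2}$. If $n_2$ is sufficiently large in terms of $\kappa$, $r$ and $\sigma$, the polytope can be taken to be a cube centered at $\tilde y$.*

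The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [10] and the interpolation viewpoint of [14]. Unlike [3], we do not fix a hard function up to rotation. Each answer is obtained from a minimax argument, as in one-point extension theorems of Kirszbraun type [8]. The first lemma says what the answers must achieve.

**Lemma 3.1.** *Suppose that a sound rule, run on (5), makes its evaluations at points with $y$-components $z_1,\dots,z_q$. If $y^*\in Y$ satisfies $\delta+v\cdot y^*\le0$ and $y^*\cdot\nabla h(z_k)\le0$ for all $k$, then $(1,y^*)$ satisfies the output.*

**Proof.** The function $\hat h(y)=\min_{0\le t\le1}h(y-ty^*)$ is convex. If $t$ attains the minimum at $y$, then $\hat h\le h(\cdot-ty^*)$ with equality at $y$. Hence $\hat h$ is differentiable at $y$, with gradient $\nabla h(y-ty^*)$. Being convex and differentiable, it is continuously differentiable.

At the origin and at each $z_k$, the minimum is attained at $t=0$, because the derivative in $t$ is nonnegative there. So $h$ and $\hat h$ have the same values and gradients at these points, and the rule gives the same output when $h$ is replaced by $\hat h$. On that instance $(1,y^*)$ is feasible, since $\hat h(y^*)\le h(0)=0$. The claim follows from soundness. □

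Next we choose the parameters of the oracle.

**Lemma 3.2.** *If $\sigma>\sigma_r$, there are numbers $1=\alpha_0<\dots<\alpha_r<\sigma^2$ and $0<\gamma_0<\dots<\gamma_r$ such that, for $k=1,\dots,r$ and all real $\xi,g,\xi',g'$ satisfying (2),*

$$
\frac{\xi'^2}{\alpha_k}+\frac{g'^2}{\gamma_k}\le\frac{\xi^2}{\alpha_{k-1}}+\frac{g^2}{\gamma_{k-1}}. \tag{6}
$$

**Proof.** For $\varepsilon>0$, define the positive row vectors $\ell_k=(1,\varepsilon)A^{r-k}$, and let $\Sigma_0=\operatorname{diag}(1,\varepsilon)$. Suppose that $\Sigma_{k-1}=\operatorname{diag}(\alpha_{k-1},\gamma_{k-1})$ has been defined. Let $\theta>0$ be the off-diagonal entry of $A\Sigma_{k-1}A^\top$, write $\ell_k=(l,l')$, and set

$$
\Sigma_k=A\Sigma_{k-1}A^\top+\frac{\theta}{ll'}\,(l',-l)^\top(l',-l).
$$

This matrix is diagonal, and we call its diagonal entries $\alpha_k,\gamma_k$. Both sequences increase strictly, because the diagonal entries of $A$ exceed $1$. From $\Sigma_k\succeq A\Sigma_{k-1}A^\top$ we get $A^\top\Sigma_k^{-1}A\preceq\Sigma_{k-1}^{-1}$, which is (6).

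Since $\ell_k$ is orthogonal to $(l',-l)$ and $\ell_kA=\ell_{k-1}$, the number $\ell_k\Sigma_k\ell_k^\top$ does not depend on $k$. Thus $\alpha_r\le\ell_r\Sigma_r\ell_r^\top=\ell_0\Sigma_0\ell_0^\top$. The last expression tends to $\sigma_r^2$ as $\varepsilon\to0$, so $\alpha_r<\sigma^2$ for small $\varepsilon$. □

Let $e\in\mathbb R^{n_2}$ and $\gamma>0$. We call a nonempty finite family of triples $(a_i,p_i,\psi_i)\in\mathbb R^{n_2}\times\mathbb R^{n_2}\times\mathbb R$ *$(e,\gamma)$-admissible* if

$$
Q_{ij}:=\psi_j-\psi_i-p_i\cdot(a_j-a_i)\ \ge\ \frac1\gamma\big[e\cdot(p_i+a_j/\kappa)\big]_+^2\qquad\text{for all }i,j. \tag{7}
$$

The inequalities $Q_{ij}\ge0$ say that some convex function has value $\psi_i$ and subgradient $p_i$ at each $a_i$. For $i=j$, condition (7) says that $e\cdot(a_i+\kappa p_i)\le0$, which will supply the hypothesis of Lemma 3.1. The slack required for $i\ne j$ allows the oracle to answer any further query.

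**Lemma 3.3.** *Let $1\le k\le r$ and $\|e\|^2=\alpha_{k-1}$, and let the family $(a_i,p_i,\psi_i)$ be $(e,\gamma_{k-1})$-admissible. Let $z$ be any vector. Let $c$ be orthogonal to $e$, $z$ and all $a_i,p_i$, with $\|c\|^2=\alpha_k-\alpha_{k-1}$, and let $V$ be the span of all these vectors, including $c$. Then one can add a triple $(a,p,\psi)$ with $a,p\in V$ and $a+p=z$ so that the enlarged family is $(e+c,\gamma_k)$-admissible.*

**Proof.** Write $\alpha,\gamma$ for $\alpha_{k-1},\gamma_{k-1}$ and $\alpha',\gamma'$ for $\alpha_k,\gamma_k$. Put $e'=e+c$, so that $\|e'\|^2=\alpha'$. The vectors $e$ and $e'$ have the same inner products with $z$ and with all $a_i,p_i$. Since $\gamma'>\gamma$, the conditions for pairs of old triples remain true.

*Step 1: reduction to averages.* Throughout, $a$ stands for $z-p$. The new triple must have $p$ in the half-space

$$
P=\{p\in V: e'\cdot(p+a/\kappa)\le0\},
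$$

and it must satisfy $\psi_i^-(p)\le\psi\le\psi_j^+(p)$ for all old indices $i,j$, where

$$
\begin{aligned}
\psi_i^-(p)&=\psi_i+p_i\cdot(a-a_i)+\tfrac1{\gamma'}\big[e'\cdot(p_i+a/\kappa)\big]_+^2,\\
\psi_j^+(p)&=\psi_j+p\cdot(a-a_j)-\tfrac1{\gamma'}\big[e'\cdot(p+a_j/\kappa)\big]_+^2 .
\end{aligned}
$$

Each difference $\psi_j^+-\psi_i^-$ is continuous and concave in $p$, and tends to $-\infty$ as $\|p\|\to\infty$. Hence $\min_{i,j}(\psi_j^+-\psi_i^-)$ attains its maximum on $P$. We must show that this maximum is nonnegative.

By the minimax theorem [11], it suffices to find, for each probability distribution on the pairs $(i,j)$, a point $p\in P$ with

$$
\Phi(p):=\mathbb E\big(\psi_j^+(p)-\psi_i^-(p)\big)\ge0 .
$$

This expectation depends only on the marginal distributions, so we may assume that $i$ and $j$ are independent. With $\bar p=\mathbb Ep_i$ and $\bar a=\mathbb Ea_j$, expansion gives

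$$
\begin{aligned}
\Phi(p)={}&\mathbb EQ_{ij}+(p-\bar p)\cdot(a-\bar a)\\
&-\tfrac1{\gamma'}\,\mathbb E\big[e'\cdot(p_i+a/\kappa)\big]_+^2-\tfrac1{\gamma'}\,\mathbb E\big[e'\cdot(p+a_j/\kappa)\big]_+^2 .
\end{aligned}\tag{8}
$$

*Step 2: the available slack.* Define the independent random variables

$$
S=e\cdot(p_i+\bar a/\kappa),\qquad t=e\cdot(a_j-\bar a)/\kappa,
$$

and the numbers

$$
g=\big(\mathbb E[S]_+^2\big)^{1/2},\qquad R=\mathbb E[t+\mathbb ES-g]_+^2 .
$$

Then $\mathbb Et=0$ and $\mathbb ES\le\mathbb E[S]_+\le g$. For all real values of $S$ and $t$,

$$
[S+t]_+^2\ge[S]_+^2+2t[S]_++\big[t-[-S]_+\big]_+^2 .
$$

Indeed, this is an equality unless $S>0>t$, and in that case it is the tangent inequality for the convex function $[\cdot]_+^2$.

Take expectations. The middle term vanishes by independence. In the last term, apply Jensen's inequality with respect to $i$, and use $\mathbb E[-S]_+=\mathbb E[S]_+-\mathbb ES\le g-\mathbb ES$. Together with (7), this yields

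$$
\mathbb EQ_{ij}\ge\frac1\gamma\,\mathbb E[S+t]_+^2\ge\frac{g^2+R}{\gamma}. \tag{9}
$$

*Step 3: the choice of $p$.* We find $p\in V$ and $g'\ge g$ such that

$$
e'\cdot(p-\bar p)\le-g',\qquad e'\cdot(a-\bar a)=\kappa(g'-g),\qquad \frac{g^2}{\gamma}+(p-\bar p)\cdot(a-\bar a)\ge\frac{g'^2}{\gamma'}. \tag{10}
$$

Put $b=(z-\bar a-\bar p)/2$ and $\xi=e\cdot b=e'\cdot b$.

If $2\xi+g\le0$, take $p=\bar p+2b$ and $g'=g$. Then $a=\bar a$, and (10) holds because $\gamma<\gamma'$.

If $2\xi+g>0$, define $\xi',g'$ by (2), so that $g'-g=(2\xi+g)/(\kappa-1)>0$. Take

$$
p=\bar p+b-\frac{\xi'}{\alpha'}e',\qquad\text{so that}\qquad a=\bar a+b+\frac{\xi'}{\alpha'}e'.
$$

Then $e'\cdot(p-\bar p)=\xi-\xi'=-g'$ and $e'\cdot(a-\bar a)=2\xi+g'=\kappa(g'-g)$. By the Cauchy–Schwarz inequality for $e\cdot b$,

$$
(p-\bar p)\cdot(a-\bar a)=\|b\|^2-\frac{\xi'^2}{\alpha'}\ge\frac{\xi^2}{\alpha}-\frac{\xi'^2}{\alpha'}.
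$$

The last part of (10) now follows from (6).

*Step 4: conclusion.* By (10), $e'\cdot(p+a/\kappa)\le\mathbb ES-g\le0$, so $p\in P$. Also

$$
e'\cdot(p_i+a/\kappa)=S+(g'-g),\qquad e'\cdot(p+a_j/\kappa)\le t+\mathbb ES-g .
$$

The two expectations in the second line of (8) are therefore at most $g'^2$, by Minkowski's inequality, and at most $R$, respectively. Using (9) and (10), we conclude that

$$
\Phi(p)\ge\frac{g^2+R}{\gamma}+(p-\bar p)\cdot(a-\bar a)-\frac{g'^2+R}{\gamma'}\ge0 .\qquad\square
$$

**Proof of Theorem 3.1.** Take $\alpha_k,\gamma_k$ from Lemma 3.2. Choose a unit vector $c_0$, and set $v=-\eta c_0$ and $e_0=c_0$. The single triple $(a_0,p_0,\psi_0)=(0,0,0)$ is $(e_0,\gamma_0)$-admissible.

We answer the first $r$ evaluations of the rule, adding dummy evaluations if it stops earlier. Let $z_k$ be the $y$-component of the $k$th point. Since $2k<n_2$, there is a vector $c_k$ with

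$$
\|c_k\|^2=\alpha_k-\alpha_{k-1},\qquad c_k\perp c_0,\dots,c_{k-1},z_1,\dots,z_k. \tag{11}
$$

By induction, all earlier $a_i,p_i$ lie in the span of these $2k$ vectors. Put $e_k=e_{k-1}+c_k$. Lemma 3.3 provides a triple $(a_k,p_k,\psi_k)$ with $a_k+p_k=z_k$ that makes the family $(e_k,\gamma_k)$-admissible. We answer according to (5), using

$$
h(z_k)=\tfrac12\|z_k\|^2+(\kappa-1)\big(\psi_k+\tfrac12\|p_k\|^2\big),\qquad\nabla h(z_k)=a_k+\kappa p_k. \tag{12}
$$

To see that these answers come from one function in $\mathcal H$, define

$$
\Psi(a)=\max_{0\le i\le r}\{\psi_i+p_i\cdot(a-a_i)\},\qquad M(y)=\min_a\big\{\Psi(a)+\tfrac12\|y-a\|^2\big\}.
$$

The Moreau envelope $M$ is convex and has a $1$-Lipschitz gradient. Since all $Q_{ij}\ge0$, we have $\Psi(a_k)=\psi_k$ and $p_k\in\partial\Psi(a_k)$. So the minimum defining $M(z_k)$ is attained at $a_k$, which gives $M(z_k)=\psi_k+\frac12\|p_k\|^2$ and $\nabla M(z_k)=p_k$. This includes $k=0$, with $z_0=0$. Hence $h=\frac12\|\cdot\|^2+(\kappa-1)M$ belongs to $\mathcal H$ and satisfies (12).

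Put $y^*=(\delta/\eta)e_r$. Then $\delta+v\cdot y^*=0$. Condition (7) with $i=j=k$ gives $y^*\cdot\nabla h(z_k)\le0$ for every $k$. By Lemma 3.1, it remains only to ensure that $y^*\in Y$.

This is trivial for $Y=\mathbb R^{n_2}$. Otherwise let $D=\sigma\delta/\eta$. Since $\|y^*\|=\sqrt{\alpha_r}\,\delta/\eta<D$, we can fix in advance a polytope $Y$ with $\max_{y\in Y}\|y\|=D$ that contains the ball of radius $\sqrt{\alpha_r}\,\delta/\eta$ about the origin.

For the cube $Y=[-D/\sqrt{n_2},D/\sqrt{n_2}]^{n_2}$, we need all coordinates of $e_r$ to lie in $[-\omega,\omega]$, where $\omega=\sigma/\sqrt{n_2}$. Put $\alpha_{-1}=0$, and reserve disjoint blocks of coordinates of sizes

$$
\lceil(\alpha_k-\alpha_{k-1})/\omega^2\rceil+2k,\qquad k=0,\dots,r.
$$

Their total size is at most $n_2\alpha_r/\sigma^2+(r+1)^2$, which is at most $n_2$ when $n_2$ is large.

The vectors in $[-\omega,\omega]^{n_2}$ that are supported on block $k$ and satisfy the $2k$ orthogonality conditions in (11) form a nonempty polytope. At a vertex, all but at most $2k$ coordinates of the block equal $\pm\omega$, so the squared norm is at least $\alpha_k-\alpha_{k-1}$. Scaling the vertex down gives $c_k$. This also defines $c_0$, independently of the rule. The blocks are disjoint, so $e_r\in[-\omega,\omega]^{n_2}$. □

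For small $\eta$ the instances (5) satisfy (4), so Theorems 2.1 and 3.1 match. If $\sigma_{r-1}<\sigma<\sigma_r$, $n_2\ge2r-1$ and the residual is small enough, the optimal worst-case number of evaluations is exactly $r$. By (3),

$$
\tfrac12\lambda^r\le\sigma_r\le\lambda^r,\qquad\lambda=\frac{\Delta+1}{\Delta-3},\qquad \ln\lambda\sim\sqrt{2/\kappa}\quad(\kappa\to\infty).
$$

So this number is $(1+o(1))\sqrt{\kappa/2}\,\ln\sigma$ as $\kappa,\sigma\to\infty$.

For $Y=\mathbb R^{n_2}$ the cost is discontinuous in the residual. No evaluation is needed when $v=0$, but at least $n_2/2$ are needed in the worst case for arbitrarily small $v\neq0$.

The same proofs give a statement that does not mention integer variables.

**Corollary 3.1.** *Let $\kappa>1$, $r\ge1$ and $n\ge2r+1$. Consider deterministic methods for $1$-strongly convex functions $f$ on $\mathbb R^n$ with $\kappa$-Lipschitz gradient. A method receives $f(0)$ and $\nabla f(0)\ne0$, and makes first-order evaluations at $z_1,\dots,z_r$. The infimum over such methods of the worst-case ratio*

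$$
\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(0),\nabla f(z_1),\dots,\nabla f(z_r)\}\big)\big/\|\nabla f(0)\|
$$

*is $1/\sigma_r$.*

**Proof.** Put $v=\nabla f(0)$, and run the iteration of Algorithm 2.1 with $\tilde y=0$, $s=-v/\|v\|$ and any $\rho\in[1,\sigma_r)$. If the distance exceeded $\|v\|/\rho$, some unit vector $e$ would satisfy $e\cdot\nabla f(z_k)<-\|v\|/\rho$ for $k=0,\dots,r$. This contradicts Lemma 2.1, whose proof uses only the assumptions on $f$ and $v$.

Conversely, for any $\sigma>\sigma_r$, the oracle above yields $f(y)=v\cdot y+h(y)$ with $e_r\cdot\nabla f(z_k)\le-\|v\|$ for $k=0,\dots,r$, where $\|e_r\|<\sigma$. The distance is then greater than $\|v\|/\sigma$. □

Compare this with keeping $\tilde x$ and $\mu$ fixed and minimizing $f$ until its gradient has shrunk by the factor $\sigma$. Drori and Taylor [3, Corollary 3] consider deterministic methods that make $N$ first-order calls in dimension $2N+1$ and start within distance $R_0$ of the minimizer. They show that the final distance is at least $\kappa^{-1/4}(1-\kappa^{-1/2})^NR_0$ in the worst case. The worst-case ratio of final to initial gradient norm is thus at least $\kappa^{-5/4}(1-\kappa^{-1/2})^N$.

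That approach therefore needs at least $(1-o(1))\sqrt\kappa\,\ln\sigma$ calls when $\kappa\to\infty$ and $\ln\sigma/\ln\kappa\to\infty$, which is $\sqrt2$ times the cost of Algorithm 2.1. A factor $\sqrt2$ also appears in Van Scoy and Lessard [15], in the asymptotic rate of minimization of twice continuously differentiable functions. Our bounds hold for every $r$ and need no second derivatives.

## 4. Valid cuts when the evaluation points are chosen in advance

A simpler remedy for inexactness is to add one batch of linearizations around the returned point. Call a cut rule *nonadaptive* if it chooses all its evaluation points from its input alone. For small residuals, one such point suffices when $\sigma<\sigma_1$, by Theorem 2.1. Above $\sigma_1$, the required number becomes exponential in $n_2$.

Put $\tau=1/\sigma_1=(\kappa-1)/(\kappa+1)$ and

$$
B(\sigma)=\sqrt{\frac{1-\sigma^{-2}}{1-\tau^2}}\qquad(\sigma_1<\sigma\le\infty).
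$$

Then $B(\sigma)>1$ and $B(\infty)=(\kappa+1)/(2\sqrt\kappa)$.

**Theorem 4.1.** *Let $\kappa>1$ and $\sigma_1<\sigma\le\infty$.*

*(a) Let $\sigma'\in(\sigma_1,\sigma)$ and $n_2\ge3$. For all $\delta,\eta$ as in (5), there are $Y$ and $v$ with scaled residual $\sigma$ such that every sound nonadaptive rule with fewer than $B(\sigma')^{n_2-2}$ evaluations fails to exclude $\bar x$ on some instance (5). Here $Y$ is a polytope if $\sigma<\infty$, and $Y=\mathbb R^{n_2}$ otherwise.*

*(b) For every $\varepsilon>0$ there is a $\rho\in[1,\sigma_1)$ such that, for all large $n_2$, some sound nonadaptive rule makes at most $(B(\sigma)+\varepsilon)^{n_2}$ evaluations and has the following property. It excludes $\bar x$ whenever Assumption 2.1 holds, the scaled residual is at most $\sigma$, and (4) holds with this $\rho$ and $r=1$.*

**Proof.** (a) Let $v=-\eta s_0$ with $\|s_0\|=1$. Choose $Y$ with $D=\sigma\delta/\eta$ so that it contains the ball of radius $\sigma'\delta/\eta$ about the origin. The unit vectors $e$ with $s_0\cdot e=1/\sigma'$ form an $(n_2-2)$-dimensional sphere $\Omega$ of radius $\sqrt{1-\sigma'^{-2}}$.

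For $z\ne0$, every unit vector $e$ with $z\cdot e>\tau\|z\|$ lies within distance $\sqrt{1-\tau^2}$ of $\tau z/\|z\|$. A ball of this radius meets $\Omega$ inside a cap of angular radius $\theta<\pi/2$, where $\sin\theta=1/B(\sigma')$. The substitution $\sin\phi=\sin\theta\sin\phi'$ shows that

$$
\int_0^\theta\sin^{n_2-3}\phi\,d\phi\le\sin^{n_2-2}\theta\int_0^{\pi/2}\sin^{n_2-3}\phi'\,d\phi' .
$$

So the cap has relative measure at most $B(\sigma')^{-(n_2-2)}$. By the bound on the number of evaluations, some $e\in\Omega$ satisfies $z\cdot e\le\tau\|z\|$ for the $y$-component $z$ of every evaluation point.

Let $K$ be the circular cone with axis $e$ and half-angle $\varphi$, where $\tan\varphi=\kappa^{-1/2}$. Note that $\cos2\varphi=\tau$. The function

$$
h(y)=\tfrac12\|y\|^2+\tfrac{\kappa-1}{2}\operatorname{dist}(y,K)^2
$$

belongs to $\mathcal H$. Its gradient is $\nabla h(z)=z+(\kappa-1)(z-\Pi_Kz)$, where $\Pi_K$ is the projection onto $K$.

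Each nonzero evaluated $z$ makes an angle $\varphi+\chi$ with $e$, where $\chi\ge\varphi$. If $\chi>\pi/2$, then $\Pi_Kz=0$ and $e\cdot\nabla h(z)=\kappa\,e\cdot z<0$. If $\chi\le\pi/2$, then

$$
\frac{e\cdot\nabla h(z)}{\|z\|}=\cos(\varphi+\chi)-(\kappa-1)\sin\varphi\sin\chi=\cos\varphi\cos\chi-\kappa\sin\varphi\sin\chi,
$$

and this is at most $\cos^2\varphi-\kappa\sin^2\varphi=0$. Lemma 3.1 now applies with $y^*=(\sigma'\delta/\eta)e$.

(b) Put $s_0=-v/\|v\|$. If $y\in Y$ satisfies (1), the direction of $y-\tilde y$ lies in the cap $C=\{e:\|e\|=1,\ s_0\cdot e\ge1/\sigma\}$. Choose $\tau<t<t'<1$ so that the angle $\theta\in(0,\pi/2)$ given by

$$
\sin^2\theta=\frac{1-t'^2}{1-\sigma^{-2}}
$$

satisfies $1/\sin\theta<B(\sigma)+\varepsilon$. Set $\rho=1/t$. By Theorem 2.1 with $r=1$, the evaluation at $(\tilde x,\tilde y+2Ts)$ deals with all directions $e$ such that $s\cdot e\ge t$. It therefore suffices to cover $C$ by such caps.

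The vector $s=s_0$ covers all $e$ with $s_0\cdot e\ge t'$. For the remaining polar angles, take a finite $(t'-t)$-net of the interval $(\arccos t',\arccos(1/\sigma)]$. Its size does not depend on $n_2$. For an angle of the net with cosine $c$, consider

$$
e=c\,s_0+\sqrt{1-c^2}\,\zeta,\qquad s=\frac c{t'}s_0+\sqrt{1-\frac{c^2}{t'^2}}\;\zeta',
$$

where $\zeta,\zeta'$ are unit vectors orthogonal to $s_0$. Then $s\cdot e\ge t'$ exactly when $\zeta\cdot\zeta'\ge\sqrt{(t'^2-c^2)/(1-c^2)}$. Since $c\ge1/\sigma$, this holds whenever the angle between $\zeta$ and $\zeta'$ is at most $\theta$.

For fixed $\theta\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $(\sin\theta)^{-n+o(n)}$ caps of angular radius $\theta$ [16]. Let $\zeta'$ range over the centers of such a covering in $s_0^\perp$. Every remaining point of $C$ is within distance $t'-t$ of a unit vector whose polar angle is in the net. It therefore has inner product at least $t$ with one of the resulting vectors $s$. For large $n_2$, the total number of these vectors is at most $(B(\sigma)+\varepsilon)^{n_2}$. □

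## 5. Conclusions and final remarks

The perturbed cuts of [6] always exclude the current assignment, but they may be invalid. Once $\sigma>1$, no rule that uses only the same first-order data can guarantee both exclusion and validity. In the smooth strongly convex case, with small residuals and $n_2\ge2r+1$, allowing $r$ additional evaluations moves this threshold exactly to $\sigma_r$. Beyond $\sigma_1$, the evaluations must be chosen adaptively if their worst-case number is not to grow exponentially with $n_2$.

The lower bounds concern deterministic rules that see the constraints through values and gradients and are sound for all convex instances. They cover all such rules built from outer approximation cuts, including those that add cuts at successive master solutions. They do not cover rules that use algebraic structure, or rules whose validity relies on a certified modulus of strong convexity. We have not settled the boundary case $\sigma=\sigma_r$, the thresholds for randomized rules, or the thresholds when $n_2\le2r$.
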